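# TESTING LINEARITY OF A MEDIAN REGRESSION WITH OUTLIERS AND IRREGULAR NOISE: OPTIMAL RATES IN $L_p$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies tests of a linear conditional median against Hölder alternatives of unknown order $s$ in $d$ variables. Up to $k$ responses may have been altered by an adversary who has seen the data, where $k$ is given. The errors are independent, and their distribution functions leave $1/2$ at the rate $|u|^\gamma$ for an unknown $\gamma>0$. We construct one statistic that depends on none of $s$, $\gamma$, $k$ or the norm used to measure departures from linearity. The resulting test has finite-sample level under every design. If the design is regular and $s\gamma>d/4$, the test attains the optimal adaptive rate of testing for every $k$ and in every empirical $L_p$ norm, $1\le p\le\infty$, except possibly at $p=2\gamma+d/(2s)$. There it is optimal to within a logarithmic factor. Optimality is established by lower bounds over the same class of heterogeneous errors.

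## 1. INTRODUCTION

The subject of this paper is how small a departure from a linear median regression can be detected when the data contain outliers and little is known about the noise. The model is

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The design points $X_i\in[0,1]^d$ are fixed. The errors are independent, with distribution functions $F_i$ satisfying $F_i(0)=1/2$. Here $d$ does not count the intercept. The null hypothesis $H_0$ is that $m$ belongs to the set $\mathcal L$ of affine functions. Distance from $H_0$ is measured by

$$\rho_p(m)=\inf_{\ell\in\mathcal L}\|m-\ell\|_p,\qquad \|g\|_p^p=n^{-1}\sum_i|g(X_i)|^p,\qquad \|g\|_\infty=\max_i|g(X_i)|.$$

The analyst sees a *$k$-modification* of $Y=(Y_1,\dots,Y_n)$, meaning a vector that differs from $Y$ in at most $k$ coordinates. The altered coordinates and their values may depend on all of $Y$.

Put $\lambda_n=(\log\log n)^{1/2}$. Horowitz and Spokoiny (2002), henceforth HS, gave a test that is uniformly consistent at distance $(\lambda_n/n)^{2s/(4s+d)}$ without knowledge of the smoothness $s$. Their theorem concerns $p=2$, $k=0$, $s\ge\max(2,d/4)$, and errors with bounded, differentiable densities. Their level is asymptotic. Yet medians are often used because outliers or irregular errors are suspected, and a localized departure from linearity can be small in $L_2$ but large in other norms.

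We treat these three issues together. Suppose that $|F_i(u)-1/2|$ is of order $|u|^\gamma$ near zero. A positive, bounded density gives $\gamma=1$, a pole at the median gives $\gamma<1$, and a zero gives $\gamma>1$. Write $\sigma=s\gamma$ and $p_*=2\gamma+d/(2s)$. For $p<\infty$ define

$$r_n=\Big(\frac{\lambda_n+k/\sqrt n}{n}\Big)^{\frac{2s}{4\sigma+d}}+\lambda_n^{1/p}\,n^{-\frac{s+d/(2p)}{2\sigma+d}}+\Big(\frac kn\Big)^{\frac{s+d/\max(p,\gamma)}{\sigma+d}}, \tag{1.2}$$

and for $p=\infty$ define

$$r_n=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2\sigma+d}}+\Big(\frac kn\Big)^{\frac{s}{\sigma+d}}. \tag{1.3}$$

We prove that, for regular designs, $\sigma>d/4$ and $p\ne p_*$, this is the optimal adaptive rate of testing, and that a single test attains it. The rate of HS is the case $\gamma=1$, $p=2$, $k=0$.

Other specification tests for quantile regression are due to Zheng (1998), Bierens and Ginther (2001), He and Zhu (2003), and Maistre, Lavergne and Patilea (2017). Ai, Chen and Wu (2026) give an adaptive test for the much wider class of instrumental quantile models. It has asymptotic size control and is optimal up to logarithms in an $L_2$ distance between conditional moments. Rohde (2008) gives an exact, adaptive test for the supremum norm under symmetric errors. These results do not address adversarial outliers.

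For Gaussian white noise, the theory of testing in $L_p$ is developed in Ingster (1993), Lepski and Spokoiny (1999), and Ingster and Suslina (2003). The distinction between dense and sparse least favorable alternatives comes from that theory, as do the priors used below. We claim no novelty for the exponents at $\gamma=1$, $k=0$ in that model. The iterated-logarithm cost of adaptation was found by Spokoiny (1996). Knight (1998) studied parametric median regression under irregular errors.

The closest work on outliers is Acharya, Sun and Zhang (2021), who found the exact rate for testing a discrete distribution under adversarial contamination. The term $k/\sqrt n$ in (1.2) is the counterpart of a term in their rate. Canonne et al. (2023) and Li and Neykov (2026) study the corresponding problem for a Gaussian mean. Kania et al. (2025), building on work of Ingster, show that sums of absolute values tolerate more misspecification than sums of squares. Zhao and Wan (2024) study estimation of a Lipschitz regression function with altered observations. To our knowledge, neither the rates (1.2)–(1.3) for model (1.1) nor a test that attains them simultaneously in $s$, $\gamma$ and $p$ appears in this literature.

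Section 2 defines the test, and Section 3 states its properties and the lower bound. Section 4 gives examples, and Section 5 concludes. Section 6 contains the proofs.

## 2. THE TEST

Section 2.1 defines the statistics, and Section 2.2 calibrates and combines them.

### 2.1 The Test Statistic

For $\ell\in\mathcal L$, let $\xi_i(\ell)=1$ if the $i$th response exceeds $\ell(X_i)$, and $\xi_i(\ell)=-1$ otherwise. For a set $A$, let $N_A$ be the number of design points in $A$, and put

$$S_A(\ell)=\sum_{i:X_i\in A}\xi_i(\ell).$$

If $m=\ell$ and there are no outliers, the signs are independent and symmetric. We reject $H_0$ if no $\ell$ produces plausible signs. Inverting sign tests in this way is an established device; see Dümbgen and Johns (2004), Chernozhukov, Hansen and Jansson (2009), and Coudin and Dufour (2009).

For each integer $j\ge0$ with $2^{jd}\le n$, let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $h_j=2^{-j}$. For $\tau=0,1,\dots,\lceil\sqrt n\rceil$ define

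$$T_{j\tau}(\ell)=\sum_{Q\in\mathcal Q_j}\big(|S_Q(\ell)|-\tau\sqrt{N_Q}\big)_+ .$$

The choice $\tau=0$ detects weak departures spread over many cubes, and larger thresholds detect sparser ones. Scanning over thresholds follows the idea of higher criticism (Donoho and Jin 2004).

We also use

$$V(\ell)=\sup_H|S_H(\ell)|,$$

where $H$ ranges over the sets $\{\ell'>0\}$ and $\{\ell'\ge0\}$ with $\ell'\in\mathcal L$. This statistic is a close relative of regression depth (Rousseeuw and Hubert 1999). Two affine functions with small $V$ have nearly the same residual signs. That fact replaces the Bahadur expansion used by HS, which is unavailable under our assumptions.

Altering one response changes each of these statistics by at most 2.

### 2.2 Obtaining the Critical Values

Replace the $\xi_i(\ell)$ by independent symmetric signs. Let $t_V$ be the resulting $1-\alpha/2$ quantile of $V$. Let $t_{j\tau}$ be the $1-\alpha_{j\tau}$ quantile of $T_{j\tau}$, where

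$$\alpha_{j\tau}=\frac{\alpha}{2(j+1)(j+2)(\tau+1)(\tau+2)}.$$

These quantiles depend only on the design and $\alpha$, and they can be approximated by simulation. Define

$$T=\min_{\ell\in\mathcal L}\ \max\Big\{V(\ell)-t_V,\ \max_{j,\tau}\,[T_{j\tau}(\ell)-t_{j\tau}]\Big\}.$$

**The test rejects $H_0$ if $T>2k$.** The minimum involves at most $(n+1)^{d+1}$ distinct sign vectors.

## 3. THE MAIN RESULTS

Section 3.1 lists the assumptions. Sections 3.2–3.4 give the level and power of the test, and Section 3.5 gives the lower bound. Throughout, $\alpha\in(0,1)$ is fixed and $k=k_n$ is any sequence of integers in $[0,n]$.

### 3.1 Assumptions

Let $|x|$ denote the maximum norm on $\mathbb R^d$.

**Assumption 1** (Errors). The errors are independent. For positive constants $\gamma,c_F,C_F$ and all $i$ and $u$,

$$c_F\min(|u|,1)^\gamma\le|F_i(u)-1/2|\le C_F|u|^\gamma .$$

**Assumption 2** (Design). There are positive constants $c_X,C_X$ and a sequence $h_{\min}\to0$ such that, for all $i$ and all $h\in[h_{\min},1]$,

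$$c_Xnh^d\le\#\{l:|X_l-X_i|<h\}\le C_Xnh^d .$$

**Assumption 3** (Resolution). $\sigma=s\gamma>d/4$, and $h_{\min}\le n^{-2/(4\sigma+d)}$ for all large $n$.

Assumption 1 requires no densities or moments, and no smooth dependence of $F_i$ on $X_i$. Assumption 2 has the form of the design condition in HS, and the design need not fill the cube. Suppose the design is sampled from a density on the cube that is bounded above and away from zero. Then Assumption 2 holds, with probability tending to one, with $h_{\min}$ of order $(\log n/n)^{1/d}$. This satisfies Assumption 3 whenever $\sigma>d/4$.

### 3.2 Behavior under the Null Hypothesis

**Theorem 1.** *Let $H_0$ hold, and let the errors be independent with $F_i(0)=1/2$. For every $n$, $k$ and design,*

$$P(\text{some $k$-modification of $Y$ is rejected})\le\alpha .$$

### 3.3 Power against a Sequence of Local Alternatives

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $m=\ell_0+\omega_ng$, where $\ell_0\in\mathcal L$, $0<\omega_n\le1$, and $g$ is a fixed continuous function with $\liminf_n\rho_2(g)>0$. If $\omega_n^\gamma/(n^{-1/2}+k/n)\to\infty$, then*

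$$P(\text{every $k$-modification of $Y$ is rejected})\to1 .$$

For $\gamma=1$ and $k=0$ the condition is $\sqrt n\,\omega_n\to\infty$. Theorem 2 of HS requires $\sqrt n\,\omega_n\ge C\lambda_n$.

### 3.4 Power against Smooth Alternatives

Fix $C_H>0$. The Hölder ball of order $s$ consists of the functions on $[0,1]^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $C_H$, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_H$.

Let $\mathcal B(s,p,r)$ be the set of models (1.1) in which Assumption 1 holds, $m$ is an affine function plus a member of this ball, and $\rho_p(m)\ge r$. An infimum of probabilities over an empty set is taken to be 1.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and let $p\in[1,\infty]$ with $p\ne p_*$. There is a constant $C_a$, not depending on $n$ or $k$, such that*

$$\lim_{n\to\infty}\ \inf_{\mathcal B(s,p,C_ar_n)}P(\text{every $k$-modification of $Y$ is rejected})=1 .$$

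*For $p=p_*$, the same holds with $r_n(\log n)^{1/p}$ in place of $r_n$.*

The hypotheses of HS are not exactly nested in ours. HS impose smoothness and separation on the functions $F_i(\ell(x)-m(x))$, and they bound the error densities from below only on average. We impose smoothness and separation on $m$ itself, and we bound each $F_i$. We also omit the endpoint $s=d/4$, which HS allow when $d\ge8$.

### 3.5 Optimality of the Rate

Call a nonrandomized test *valid* if it satisfies the conclusion of Theorem 1 for $m=0$ and all errors obeying Assumption 1. Write $r_n(s)$ to show the dependence of the rate on $s$.

**Theorem 4.** *Fix $\gamma>0$, $p\in[1,\infty]$, $\eta>0$ and $s_1<s_2$. Let Assumption 2 hold, and let Assumption 3 hold at $s_1$. Suppose that $c_F$ is small enough and $C_F$ large enough, depending only on $\gamma$. There is $c_a>0$ such that every sequence of valid tests satisfies*

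$$\limsup_{n\to\infty}\ \inf_{s\in[s_1,s_2]}\ \inf_{\mathcal B(s,p,c_ar_n(s))}P(\text{$Y$ is rejected})\le\alpha+\eta .$$

*If $s_1=s_2$, the same holds with $\lambda_n$ replaced by 1 in $r_n$.*

The competing tests may use $\gamma$ and $p$. Hence ignorance of these two parameters costs nothing further in the rate when $p\ne p_*$. The alternatives in Theorem 4 contain no outliers, so protection against $k$ outliers has its price even when the data are clean. The proof uses errors that are not identically distributed, and we make no optimality claim for a pure location model.

## 4. EXAMPLES

**A stronger norm at the same rate.** Let $\gamma=1$ and $k=0$. The rate of HS is attained for every $s>d/4$ and in every $L_p$ with $p<2+d/(2s)$. For finite $p>2+d/(2s)$, the second term of (1.2) takes over.

**Outliers.** Let $\gamma=1$ and $p=2$. If $d=1$ and $s=2$, then $r_n$ is of order

$$(\lambda_n/n)^{4/9}+(k/n)^{5/6}.$$

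This has the order of the HS rate exactly when $k=O(n^{7/15}\lambda_n^{8/15})$. If instead $d/4<s<d/2$, the condition is $k=O(\lambda_n\sqrt n)$. Beyond that point there is a range of $k$ in which the rate is $(k/n^{3/2})^{2s/(4s+d)}$.

**Irregular errors.** Let $d=1$, $s=2$, $p=2$ and $k=0$. If the densities behave like $|u|$ near zero, the rate is $(\lambda_n/n)^{4/17}$. If they behave like $|u|^{-1/2}$, the same test attains $\lambda_n^{1/2}n^{-3/4}$. In the latter case the hardest alternatives are sparse, although distance is measured in $L_2$.

## 5. CONCLUSIONS

Thresholded sums of residual signs give a test of linearity that keeps its level in finite samples despite $k$ arbitrary outliers. Under Assumptions 1–3, its rate is optimal simultaneously over smoothness, noise exponent and norm, apart from a possible logarithmic loss at $p=p_*$. The exact rate at $p_*$ and the range $s\gamma\le d/4$ are not settled here. The test may be conservative, and its numerical performance has not been studied.

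## 6. MATHEMATICAL APPENDIX

Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters, and never on $n$, $k$, $m$, $\ell$ or the particular $F_i$. Except in Theorem 1, $n$ is taken sufficiently large. Outer probabilities are understood where needed.

We use the Hoeffding, Bernstein, bounded-difference, symmetrization and Vapnik–Chervonenkis (VC) inequalities for independent variables, as in Boucheron, Lugosi and Massart (2013). Their Theorem 2.10 gives the following form of Bernstein's inequality. If independent variables $W_i$ satisfy $\sum_iE|W_i|^r\le r!\,vb^{r-2}/2$ for all integers $r\ge2$, then

$$P\Big(\sum_i(W_i-EW_i)\ge\sqrt{2vx}+bx\Big)\le e^{-x}. \tag{6.1}$$

Put

$$\delta_i(\ell)=E\xi_i(\ell)=1-2F_i(\ell(X_i)-m(X_i)),\qquad D_A(\ell)=ES_A(\ell),\qquad \psi(t)=\min(t^2,t).$$

The symbol $E_0$ denotes expectation when the signs are independent and symmetric. Statistics are computed from the unmodified data unless stated otherwise.

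### 6.1 Properties of the Design

By Assumption 2 and a covering argument, a set of diameter at most $8h$ contains at most $Cnh^d$ design points when $h\ge h_{\min}$.

Call $Q\in\mathcal Q_j$ *occupied* if $N_Q>0$. Let $Q^*$ be the union of $Q$ and the cubes of $\mathcal Q_j$ that touch it. If $Q$ is occupied, then $N_{Q^*}\ge c_Xn_j$ whenever $h_j\ge h_{\min}$, where $n_j=nh_j^d$. Write $A_Q(g)=\sup_{Q^*}|g|$.

**Lemma 1.** *For each integer $q\ge1$ there are an integer $\nu$ and a constant $c_1\in(0,1/2)$ with the following property. Let $h_{j+\nu}\ge h_{\min}$, and let $Q\in\mathcal Q_j$ be occupied. Suppose that $A=A_Q(g)>0$ and that $\sup_{Q^*}|g-P|\le c_1A$ for a polynomial $P$ of degree at most $q$. Then some $Q'\in\mathcal Q_{j+\nu}$ inside $Q^*$ has $N_{Q'}\ge cn_j$, and on $Q'$ either $g\ge c_1A$ throughout or $g\le-c_1A$ throughout.*

**Proof.** Let $\|P\|=\sup_{Q^*}|P|\ge A/2$, and let $b\in(0,1)$. By the multivariate Remez inequality (Brudnyi and Ganzburg 1973), the subset of the box $Q^*$ on which $|P|\le2b\|P\|$ has volume at most $Cb^{1/q}h_j^d$. By equivalence of norms on polynomials, $|\nabla P|\le C\|P\|/h_j$ on $Q^*$. We can therefore choose $\nu=\nu(b)$ so that $P$ oscillates by at most $b\|P\|$ on each subcube of level $j+\nu$.

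The subcubes that meet $\{|P|\le b\|P\|\}$ lie in the subset just described. Together they contain at most $Cb^{1/q}n_j$ design points, with $C$ independent of $\nu$. Choose $b$ so that this is at most $c_Xn_j/2$. One of the remaining subcubes then contains at least $cn_j$ points. On it, $P$ has constant sign and $|P|>bA/2$. Take $c_1=b/4$. Q.E.D.

### 6.2 Properties of Sums of Signs

**Lemma 2.** *Let $S$ be the sum of $N\ge1$ independent signs with means $\delta_i$. Put $D=ES$, $\delta_*=\max_i|\delta_i|$ and $W=(|S|-\tau\sqrt N)_+$, where $\tau\ge0$ is an integer. The following hold with absolute constants.*

*(a) $EW-E_0W\ge-C\sqrt N\delta_*^2$.*

*(b) If $N$ is large enough and $|D|\ge4\tau\sqrt N$, then*

$$EW-E_0W\ge c\sqrt N\,\psi(|D|/\sqrt N)-C\sqrt N\delta_*^2 .$$

*(c) $\operatorname{Var}W\le(1+\tau)\sqrt N\,EW+CNe^{-\tau^2/4}$.*

*(d) $E_0W^r\le4\,r!\,N^{r/2}e^{-\tau^2/2}$ for integers $r\ge1$.*

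**Proof.** The function $w(x)=(|x|-\tau\sqrt N)_+$ is even, convex and 1-Lipschitz. The function $\Gamma(\delta_1,\dots,\delta_N)=EW$ is symmetric, even, and affine in each argument. If $S'$ omits the summands $i\ne l$, then

$$\partial_i\partial_l\Gamma=\tfrac14E[w(S'+2)-2w(S')+w(S'-2)]\ge0,$$

$$\partial_i\Gamma-\partial_l\Gamma=(\delta_l-\delta_i)\,\partial_i\partial_l\Gamma .$$

The second difference of $w$ is at most 4 and vanishes unless $\big||S'|-\tau\sqrt N\big|<2$. If $\delta_*\le1/2$, every atom of $S'$ has mass at most $C/\sqrt N$, by the Kolmogorov–Rogozin inequality. In that case $\partial_i\partial_l\Gamma\le C/\sqrt N$.

Let $\bar\delta$ be the vector with all coordinates equal to $D/N$. Along the segment $\bar\delta+t(\delta-\bar\delta)$, $0\le t\le1$,

$$\frac{d\Gamma}{dt}=-\frac t{2N}\sum_{i\ne l}(\delta_i-\delta_l)^2\,\partial_i\partial_l\Gamma .$$

For $\delta_*\le1/2$ this gives

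$$\Gamma(\delta)\ge\Gamma(\bar\delta)-C\sqrt N\delta_*^2 . \tag{6.2}$$

Both values of $\Gamma$ are always within $\sqrt N$ of $w(D)$, so (6.2) also holds for $\delta_*>1/2$.

The function $\Gamma_1(t)=\Gamma(t,\dots,t)$ is even and convex, and so is minimized at zero. This proves (a).

For (b), first let $\tau\ge1$. Jensen's inequality gives

$$\Gamma_1(D/N)-\Gamma_1(0)\ge|D|-(\tau+1)\sqrt N\ge|D|/2 .$$

If $\tau=0$, the binomial local limit theorem gives

$$\Gamma_1''(t)\ge\tfrac12N(N-1)P(|S'|\le1)\ge cN^{3/2}\qquad(|t|\le N^{-1/2}).$$

By convexity, $\Gamma_1(t)-\Gamma_1(0)\ge c\sqrt N\psi(\sqrt N|t|)$ for all $|t|\le1$. In both cases (b) follows from (6.2).

For (c), suppose first that $|D|\ge(\tau+1)\sqrt N$. Then $EW\ge\sqrt N$ and $\operatorname{Var}W\le N$. Otherwise $W\le\sqrt N+|S-D|$. On the event $|S-D|\le\tau\sqrt N$ we then have $W^2\le(1+\tau)\sqrt N\,W$. The complementary event contributes at most $CNe^{-\tau^2/4}$ to $EW^2$, by the Cauchy–Schwarz and Hoeffding inequalities.

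For (d), integrate the bound $P_0(W>u\sqrt N)\le2e^{-(\tau+u)^2/2}\le4e^{-\tau^2/2}e^{-u}$. Q.E.D.

Define $U_A=\sup_\ell|S_A(\ell)-D_A(\ell)|$ and $U=\sup_HU_H$.

**Lemma 3.** *(a) $EU_Q\le C\sqrt{N_Q}$ and $EU\le C\sqrt n$. The event $\mathcal E$ on which $U\le\lambda_n\sqrt n$, and $U_Q\le3\sqrt{N_Q\log n}$ for all cubes used by the test, has probability tending to one, uniformly over models.*

*(b) $t_V\le C\sqrt n$. With $x=\log(1/\alpha_{j\tau})$,*

$$E_0T_{j\tau}\le4e^{-\tau^2/2}\sqrt{n2^{jd}},\qquad t_{j\tau}\le E_0T_{j\tau}+4e^{-\tau^2/4}\sqrt{nx}+x\max_{Q\in\mathcal Q_j}\sqrt{N_Q}.$$

*Moreover, $t_{j\tau}=0$ for $\tau=\lceil2\sqrt{\log n}\rceil$.*

*(c) For all $\ell,\ell'\in\mathcal L$, $\ \sum_i|\xi_i(\ell)-\xi_i(\ell')|\le2V(\ell)+2V(\ell')$.*

**Proof.** The sets $H$ and the sets $\{(x,y):y>\ell(x)\}$ form VC classes whose dimensions depend only on $d$. Symmetrization and the entropy integral give the two expectation bounds. The bounded-difference inequality gives

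$$P\big(U_Q>EU_Q+2\sqrt{N_Q\log n}\big)\le n^{-2}.$$

There are at most $2n$ cubes. A union bound, together with Markov's inequality for $U$, proves (a).

The same VC bound and Markov's inequality give $t_V\le C\sqrt n$. The displayed bounds in (b) follow from Lemma 2(d) and (6.1). For $\tau=\lceil2\sqrt{\log n}\rceil$, Hoeffding's inequality gives $P_0(T_{j\tau}>0)\le2/n\le\alpha_{j\tau}$.

For (c), take $H=\{\ell>\ell'\}$. The signs are monotone in $\ell(X_i)$, so the sum equals

$$S_H(\ell')-S_H(\ell)+S_{H^c}(\ell)-S_{H^c}(\ell').$$

Q.E.D.

### 6.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We have $\sum_{j,\tau}\alpha_{j\tau}\le\alpha/2$. Hence, with probability at least $1-\alpha$, no statistic evaluated at $\ell=m$ exceeds its critical value. On this event $T\le2k$ for every $k$-modification. Q.E.D.

Call $\ell$ *retained* if, on the unmodified data,

$$V(\ell)\le t_V+4k\quad\text{and}\quad T_{j\tau}(\ell)\le t_{j\tau}+4k\quad\text{for all }j,\tau .$$

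If no $\ell$ is retained, every $k$-modification is rejected.

**Proof of Theorem 2.** For each $\ell$ we can write $m-\ell=\omega_n(g-\ell')$ with $\ell'\in\mathcal L$. There is a constant $b>0$ such that $\|g-\ell'\|_\infty\ge b$ for all $\ell'$. Take $\nu$ and $c_1$ from Lemma 1 with $q=1$. Fix $j$ so that $g$ oscillates by at most $c_1b$ on $Q^*$ for every $Q\in\mathcal Q_j$.

Apply Lemma 1 to $g-\ell'$ at a cube containing a design point where $|g-\ell'|\ge b$. With Assumption 1, it gives $Q'\in\mathcal Q_{j+\nu}$ such that $|D_{Q'}(\ell)|\ge cn\omega_n^\gamma$. By Lemma 3,

$$\inf_\ell T_{j+\nu,0}(\ell)\ge cn\omega_n^\gamma-O_p(\sqrt n),\qquad t_{j+\nu,0}=O(\sqrt n).$$

So no $\ell$ is retained, with probability tending to one. Q.E.D.

### 6.4 Proof of Theorem 3

Let $m$ be an affine function plus a member of the Hölder ball. Let $J$ be the largest integer with $h_J\ge(\lambda_n/n)^{2/(4\sigma+d)}$. Assumption 3 gives $h_J/h_{\min}\to\infty$ and $n_J\ge n^c$. Hence, for fixed $\nu$ and all $j\le J$, the test uses level $j+\nu$, and $h_{j+\nu}\ge h_{\min}$.

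By Taylor's theorem, for every $\ell$ and $Q\in\mathcal Q_j$, the function $m-\ell$ is within $C_0h_j^s$ of a polynomial of degree at most $q=\max(1,\lceil s\rceil-1)$ on $Q^*$. Take $\nu$ and $c_1$ from Lemma 1, and put $C_1=\max(1,C_0/c_1)$.

Call an occupied cube $Q\in\mathcal Q_j$ *active* for $\ell$ if $A_Q(m-\ell)\ge C_1h_j^s$. Define

$$a_Q=\min\{A_Q(m-\ell),1\}^\gamma,\qquad\theta_j=\sqrt{n_j}\,h_j^\sigma,$$

$$G_j(\ell)=\sqrt{n_j}\sum_{Q\in\mathcal Q_j\ \text{active}}\psi(\sqrt{n_j}\,a_Q).$$

Assumption 1 gives $|\delta_i(\ell)|\le Ca_Q$ for $X_i\in Q^*$. If $Q$ is active, then $a_Q\ge h_j^\sigma$, and Lemma 1 supplies a cube $Q'\in\mathcal Q_{j+\nu}$ with

$$cn_j\le N_{Q'}\le Cn_j,\qquad\frac{|D_{Q'}(\ell)|}{\sqrt{N_{Q'}}}\ge c_2\sqrt{n_j}\,a_Q\ge c_2\theta_j . \tag{6.3}$$

Each $Q'$ is supplied by at most $3^d$ cubes $Q$.

The next proposition bounds the departure of $m$ from any retained $\ell$ at all scales at once.

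**Proposition 1.** *Fix $R\ge1$ and put $b_j=k+\lambda_n\sqrt n\,(1+\theta_j)^{-R}$. There are constants $K_0,K$ such that, with probability tending to one uniformly over the models considered, every retained $\ell$ satisfies, for all $j\le J$,*

$$G_j(\ell)\le Kk\qquad\text{if }\theta_j\ge K_0\sqrt{\log n}, \tag{6.4}$$

$$G_j(\ell)\le Kb_j . \tag{6.5}$$

**Proof.** *Step 1: reduction to a nonrandom set.* Let $B$ be the set of $\ell\in\mathcal L$ such that $\sup_H|D_H(\ell)|\le2\lambda_n\sqrt n+4k$ and

$$\sum_{Q\in\mathcal Q_j}\big(|D_Q(\ell)|-6\sqrt{N_Q\log n}\big)_+\le4k\qquad\text{for all }j\le J+\nu . \tag{6.6}$$

On $\mathcal E$, every retained $\ell$ lies in $B$. This follows from Lemma 3(b), applied to $V$ and to the threshold $\tau=\lceil2\sqrt{\log n}\rceil$.

Let $\ell\in B$ and $\theta_j\ge K_0\sqrt{\log n}$, where $K_0=12/c_2$. By (6.3), each supplied cube $Q'$ contributes at least $|D_{Q'}(\ell)|/2\ge cn_ja_Q$ to the sum (6.6) at level $j+\nu$. This proves (6.4), and hence (6.5), at these levels.

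Now fix $j\le J$ with $\theta_j<K_0\sqrt{\log n}$. Uniformly over such $j$,

$$h_j\le n^{-c},\qquad n^c\le n_j\le n^{1-c},\qquad b_j\ge c\,(k+\lambda_n\sqrt n)(\log n)^{-R/2}. \tag{6.7}$$

Let $B_j=\{\ell\in B:G_j(\ell)>Kb_j\}$, and suppose that it is nonempty. There are $O(\log n)$ levels. It therefore suffices to show that the probability that some member of $B_j$ is retained is $O((\log n)^{-2})$.

Put $\tau=\lfloor c_2\theta_j/4\rfloor$, and write

$$M(\ell)=T_{j+\nu,\tau}(\ell)=\sum_{Q'\in\mathcal Q_{j+\nu}}W_{Q'}(\ell).$$

We have $\log(1/\alpha_{j+\nu,\tau})\le C\lambda_n^2$ and $e^{-\tau^2/4}\le C(1+\theta_j)^{-2R}$. Lemma 3(b) and (6.7) then give

$$t_{j+\nu,\tau}\le E_0M+Cb_j,\qquad ne^{-\tau^2/4}\le Cb_j^2/\lambda_n^2 . \tag{6.8}$$

*Step 2: the mean.* Put $\Delta(\ell)=EM(\ell)-E_0M$. Apply Lemma 2(b) to the cubes in (6.3), and Lemma 2(a) to all other nonempty cubes. This yields

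$$\Delta(\ell)\ge cG_j(\ell)-C\sqrt{n_j}\sum_{Q\in\mathcal Q_j\ \text{occupied}}a_Q^2 .$$

Since $a_Q\le1$, we have $a_Q^2\le n_j^{-1/2}\psi(\sqrt{n_j}\,a_Q)$. The active cubes therefore contribute $o(G_j(\ell))$ to the subtracted term. The inactive cubes contribute at most

$$C\sqrt{n_j}\,h_j^{2\sigma-d}=C\sqrt n\,h_j^{2\sigma-d/2}=o(b_j),$$

by (6.7) and $\sigma>d/4$. Hence, for $K\ge1$,

$$\Delta_*:=\inf_{\ell\in B_j}\Delta(\ell)\ge cKb_j ,$$

with $c$ independent of $K$. Choose a nonrandom $\ell_j\in B_j$ with $\Delta(\ell_j)\le2\Delta_*$.

*Step 3: concentration at $\ell_j$.* Let $u=C_2\sqrt{n_j\log n}$, where $C_2$ is so large that $u\ge9\sqrt{N_{Q'}\log n}$ for all $Q'\in\mathcal Q_{j+\nu}$. Define

$$\bar M(\ell)=\sum_{Q'}\min\{W_{Q'}(\ell),u\}\le M(\ell).$$

Observe that

$$(W_{Q'}-u)_+\le\big(|D_{Q'}|-6\sqrt{N_{Q'}\log n}\big)_++\big(|S_{Q'}-D_{Q'}|-3\sqrt{N_{Q'}\log n}\big)_+ .$$

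By (6.6) and Hoeffding's inequality,

$$E\bar M(\ell)\ge EM(\ell)-4k-1\qquad(\ell\in B). \tag{6.9}$$

Truncation does not increase the variance of a summand. Lemma 2(c), the bound on $E_0M$ in Lemma 3(b), and (6.8) give

$$\operatorname{Var}\bar M(\ell_j)\le C(1+\tau)\sqrt{n_j}\,(2\Delta_*+E_0M)+Cne^{-\tau^2/4}\le Cu\Delta_*+Cb_j^2/\lambda_n^2 .$$

The summands are independent and lie in $[0,u]$. Also $\Delta_*/u\ge n^c$ by (6.7). For large $K$, Bernstein's inequality gives

$$P\big(\bar M(\ell_j)<E\bar M(\ell_j)-\Delta_*/4\big)\le\exp\Big[-c\min\Big(\frac{\Delta_*}u,\frac{\lambda_n^2\Delta_*^2}{b_j^2}\Big)\Big]\le(\log n)^{-2}. \tag{6.10}$$

*Step 4: uniformity in $\ell$.* Let

$$Z=\sup_{\ell\in B}\big|\bar M(\ell)-\bar M(\ell_j)-E[\bar M(\ell)-\bar M(\ell_j)]\big| .$$

By Lemma 3(c) and the definition of $B$, every $\ell\in B$ satisfies

$$\sum_{Q'}\big[\min\{W_{Q'}(\ell),u\}-\min\{W_{Q'}(\ell_j),u\}\big]^2\le u\sum_i|\xi_i(\ell)-\xi_i(\ell_j)|\le Cu\,(\lambda_n\sqrt n+k+U).$$

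Symmetrize over the independent cubes. Given the data, the supremum involves at most $(n+1)^{d+1}$ vectors. The maximal inequality for finitely many Rademacher sums, followed by Jensen's inequality and $EU\le C\sqrt n$, gives

$$EZ\le C\big[u\,(\lambda_n\sqrt n+k)\log n\big]^{1/2}\le n^{-c}b_j .$$

The last step uses (6.7). Thus $P(Z>b_j)\le n^{-c}$.

Combine this with (6.9) and (6.10). Outside an event of probability $O((\log n)^{-2})$, every $\ell\in B_j$ satisfies

$$M(\ell)\ge E_0M+\tfrac34\Delta_*-4k-1-b_j .$$

For large $K$, this exceeds $t_{j+\nu,\tau}+4k$ by (6.8). So no member of $B_j$ is retained. Q.E.D.

**Proof of Theorem 3.** Put $\kappa=k/n$. Since $\rho_p(m)\le C_H$, the set of alternatives is empty if $\kappa$ exceeds a fixed $\kappa_0>0$ and $C_a$ is large. We may therefore assume $\kappa\le\kappa_0$, with $\kappa_0$ as small as needed.

It suffices to show that (6.4) and (6.5) imply $\|g\|_p\le Cr_n$ for $g=m-\ell$, with the extra logarithmic factor if $p=p_*$. For $C_a>C$, no $\ell$ can then be retained on the event of Proposition 1.

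Let $\pi_j$ be $h_j^d$ times the number of active cubes in $\mathcal Q_j$. From the definition of $G_j$,

$$\frac{G_j(\ell)}n\ge\min(\theta_j,1)\,h_j^d\sum_{Q\ \text{active}}a_Q\ge\min(\theta_j,1)\,\pi_jh_j^\sigma . \tag{6.11}$$

*The case $p=\infty$.* Suppose that $\theta_j\ge K_0\sqrt{\log n}$ and some cube of level $j$ is active. Then (6.4) and (6.11) give $h_j^{\sigma+d}\le K\kappa$. So no cube is active when

$$h_j>C\max\big\{(\log n/n)^{1/(2\sigma+d)},\ \kappa^{1/(\sigma+d)}\big\}.$$

For small $\kappa_0$ such levels exist, and the finest of them is at most $J$. At that level $\|g\|_\infty\le C_1h_j^s$, which is at most a constant multiple of (1.3). In particular, we may assume below that $\|g\|_\infty\le1$.

For finite $p$, put

$$\mu=\lambda_n+k/\sqrt n,\qquad h_a=(\mu/n)^{2/(4\sigma+d)},\qquad h_b=n^{-1/(2\sigma+d)}.$$

Let $j_a\le J$ be the finest level with $h_{j_a}\ge h_a$. Note that $b_j\le\mu\sqrt n$ and $\theta_j=(h_j/h_b)^{\sigma+d/2}$.

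*The case $p\le\gamma$.* At $j=j_a$, (6.5) and (6.11) give

$$\|g\|_\gamma^\gamma\le Ch_j^\sigma+Ch_j^d\sum_{Q\ \text{active}}a_Q\le Ch_a^\sigma+\frac{C\mu}{\sqrt n\,\min(\theta_j,1)} .$$

We have both $\mu/\sqrt n\le\theta_jh_j^\sigma$ and $\mu/\sqrt n=\kappa+\lambda_n/\sqrt n\le\kappa+h_a^\sigma$. Use the first bound if $\theta_j\le1$ and the second otherwise. Then

$$\|g\|_p\le\|g\|_\gamma\le C(h_a^s+\kappa^{1/\gamma})\le Cr_n .$$

*The case $\gamma<p<\infty$.* A design point at which $|g|\ge C_1h_j^s$ lies in an active cube of level $j$. Grouping the points by the size of $|g|$ gives

$$\|g\|_p^p\le Ch_a^{sp}+C\sum_{j\le j_a}\pi_jh_j^{sp}. \tag{6.12}$$

First consider the levels with $\theta_j\le1$, for which $h_a\le h_j\le h_b$. By (6.5) and (6.11),

$$\pi_jh_j^{sp}\le C(\mu/n)\,h_j^{s(p-p_*)} .$$

The sum over these levels is at most

$$Ch_a^{sp}\ \text{ if }p<p_*,\qquad Ch_a^{sp}\log n\ \text{ if }p=p_*,\qquad C\mu h_b^{sp+d/2}\ \text{ if }p>p_* .$$

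The quantity $\lambda_nh_b^{sp+d/2}$ is the $p$th power of the second term of (1.2). It controls the last bound when $k\le\sqrt n$. If $k>\sqrt n$, then $h_b^{\sigma+d}\le n^{-1/2}\le\kappa$, and the remaining part satisfies

$$(k/\sqrt n)\,h_b^{sp+d/2}=\kappa h_b^{sp-\sigma}\le\kappa^{(sp+d)/(\sigma+d)}\le r_n^p .$$

Next consider the levels with $\theta_j>1$. Here

$$\pi_j\le C\kappa h_j^{-\sigma}+C\lambda_nn^{-1/2}h_j^{-\sigma}\theta_j^{-R}.$$

If the first term is the larger and $\pi_j>0$, then $\pi_j\ge h_j^d$ forces $h_j^{\sigma+d}\le C\kappa$. Since $sp>\sigma$, such levels contribute at most $C\kappa^{(sp+d)/(\sigma+d)}$ to (6.12).

Choose $R$ with $R(\sigma+d/2)>sp-\sigma$. The other levels then contribute a geometric sum bounded by

$$C\lambda_nn^{-1/2}h_b^{sp-\sigma}=C\lambda_nh_b^{sp+d/2}.$$

Substituting these bounds in (6.12) completes the proof. Q.E.D.

### 6.5 Proof of Theorem 4

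When $\gamma\ne1$, shifting a fixed error law can reveal more than the residual signs do. We therefore construct a law with several potential medians, and move the median among them by reweighting the two half-lines.

**Lemma 4.** *There is $z_0=z_0(\gamma)\in(0,1/2]$ with the following property. Let $\mathcal Z\subset[-z_0,z_0]$ be a finite symmetric set that contains 0 and has at most two points in each interval $[t,2t)$, $t>0$. Then there are a symmetric density $f$ and an odd function $\beta$ on $\mathcal Z$, with $|\beta(z)|\le\min(C|z|^\gamma,1/2)$, such that*

$$f_z(y)=f(y)\,[1+\beta(z)\operatorname{sign}y]$$

*has median $z$. After centering at $z$, this law satisfies the bounds of Assumption 1. All constants depend only on $\gamma$.*

**Proof.** Let $f(y)$ be proportional to $\operatorname{dist}(y,\mathcal Z)^{\gamma-1}$ on $[-2,2]$ and zero elsewhere. Consider an interval of length $u\le1$ with an endpoint in $\mathcal Z$. The points of $\mathcal Z$ cut it into pieces of lengths $l_1,l_2,\dots$. Each piece has an endpoint in $\mathcal Z$ and no point of $\mathcal Z$ in its interior. The integral of $\operatorname{dist}(y,\mathcal Z)^{\gamma-1}$ over the $i$th piece therefore lies between $cl_i^\gamma$ and $Cl_i^\gamma$.

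The interval contains $O(r+1)$ points of $\mathcal Z$ of modulus at least $2^{-r}u$. So only $O(r+1)$ pieces are longer than $2^{1-r}u$. It follows that $\sum_il_i^b\le C_bu^b$ for each $b>0$. Taking $b=1/2$ and using $\sum_il_i=u$ shows that $\max_il_i\ge cu$. Hence $\sum_il_i^\gamma$ lies between $cu^\gamma$ and $Cu^\gamma$. Applied to $[-1,0]$ and $[0,1]$, this also shows that the normalizing constant of $f$ is bounded above and away from zero.

For $z\ge0$ put $q_z=\int_0^zf$ and $\beta(z)=2q_z/(1-2q_z)$, and extend $\beta$ oddly. Then $f_z$ has median $z$. For small $z_0$ we have $|\beta|\le1/2$, so $f/2\le f_z\le3f/2$. This gives the required bounds for $|u|\le1$, and monotonicity extends them to all $u$. Q.E.D.

Fix a tensor-product spline $\varphi:\mathbb R^d\to[0,1]$ with more than $s_2$ continuous derivatives. Choose it to equal 1 for $|x|\le1$, to vanish for $|x|\ge2$, and to satisfy $\varphi(x)\ge c(2-|x|)^{R_0}$ for $|x|<2$ and some $R_0$.

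For $h\in[h_{\min},1]$, choose a maximal set of design points $x_v$ at mutual distances at least $4h$. Their number is of order $h^{-d}$, by a volume bound and Assumption 2. The bumps $\varphi_v(x)=\varphi((x-x_v)/h)$ have disjoint open supports. Define

$$g_\zeta=a\sum_v\zeta_v\varphi_v,\qquad a=c_*h^s,\qquad\zeta_v\in\{-1,0,1\}.$$

For small $c_*$ these functions lie in the Hölder ball, uniformly in $s\in[s_1,s_2]$. Under the *$(h,\pi)$ prior*, the $\zeta_v$ are independent and equal each of $\pm1$ with probability $\pi/2$.

**Lemma 5.** *Let $h_{\min}\le h\le\bar h$ for a small constant $\bar h$. If exactly one $\zeta_v$ is nonzero, then $\rho_p(g_\zeta)\ge cah^{d/p}$. Under the $(h,\pi)$ prior, $\rho_p(g_\zeta)\ge ca\pi^{1/p}$ with probability at least $1-Ch^d/\pi$. This remains true if up to half of the bumps are deleted in advance.*

**Proof.** Lemma 1 with $j=0$ gives $\sup_{[0,1]^d}|\ell|\le C\|\ell\|_1$ on $\mathcal L$. So $\mathcal L$ has a uniformly bounded basis that is orthonormal in the empirical inner product. The orthogonal projection $\Pi$ onto $\mathcal L$ therefore satisfies $\|\Pi g\|_\infty\le C\|g\|_1$. Consequently $\|g-\Pi g\|_p\le C\rho_p(g)$.

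For a single bump, $\|\Pi g_\zeta\|_\infty\le Cah^d\le a/2$. Under the prior, $E\|\Pi g_\zeta\|_\infty^2\le Ca^2h^d$. By Chebyshev's inequality, outside an event of probability $Ch^d/\pi$ we have $\|\Pi g_\zeta\|_\infty\le a/2$, and at least $c\pi h^{-d}$ coefficients are nonzero. Each nonzero coefficient then supplies at least $c_Xnh^d$ design points at which $|g_\zeta-\Pi g_\zeta|\ge a/2$. Q.E.D.

**Proof of Theorem 4.** For each prior below, apply Lemma 4 at each $i$. Take $\mathcal Z_i$ to consist of 0 and all possible values of $\pm g(X_i)$. A prior with one bandwidth gives at most three points.

Let $P_g$ be the product law whose $i$th factor has median $g(X_i)$, and let $\beta_i(g)$ be the corresponding weight. Each $P_g$ satisfies Assumption 1, and $P_0$ satisfies $H_0$. The likelihood ratios $L_g=dP_g/dP_0$ obey

$$E_0L_gL_{g'}=\prod_i[1+\beta_i(g)\beta_i(g')]\le\exp\sum_i\beta_i(g)\beta_i(g'). \tag{6.13}$$

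Let $L$ be the prior average of $L_g$, and put $\theta^2=nh^{2\sigma+d}$. For the $(h,\pi)$ prior, (6.13) gives

$$E_0L^2\le\big\{1+\pi^2[\cosh(Cc_*^{2\gamma}\theta^2)-1]\big\}^{Ch^{-d}}\le\exp\big(Cc_*^{4\gamma}\pi^2\theta^4h^{-d}\big), \tag{6.14}$$

where the second inequality holds if $\pi=1$ or $\theta\le1$.

If $\mathcal R$ is the rejection region of a valid test, its average power is at most

$$\min\big\{\alpha+(E_0L^2-1)^{1/2},\ [P_0(\mathcal R)\,E_0L^2]^{1/2}\big\}. \tag{6.15}$$

Whenever we use (6.15), Lemma 5 gives the required separation with prior probability $1-o(1)$. It is therefore enough to bound the average power by $\alpha+\eta/2+o(1)$.

Steps 1–3 treat a known $s$, with $\lambda_n$ replaced by 1. Their constants are uniform over $s\in[s_1,s_2]$. For each $n$ it suffices to treat the largest term of the rate.

*Step 1: the first term of (1.2).* Put $\mu=1+k/\sqrt n$, $h=(\mu/n)^{2/(4\sigma+d)}$ and $\pi=1$. The separation is of order $h^s$, and $E_0L^2\le\exp(Cc_*^{4\gamma}\mu^2)$.

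We use the blowing-up inequality (Marton 1986). Under a product measure on $n$ coordinates, sets $A,A'$ at Hamming distance at least $k$ satisfy

$$P(A)P(A')\le e^{-k^2/n}.$$

It also follows by applying the bounded-difference inequality to the distance from $A$. Mahloujifar, Diochnos and Mahmoody (2019) used such concentration to study data poisoning.

By validity, the vectors at distance greater than $k$ from $\mathcal R$ have $P_0$-probability at least $1-\alpha$. Hence

$$P_0(\mathcal R)\le e^{-(\mu-1)^2}/(1-\alpha).$$

If $Cc_*^{4\gamma}\le1/2$, the second bound in (6.15) is at most $\eta/2$ whenever $\mu$ exceeds a constant $\mu_0(\alpha,\eta)$. For $\mu\le\mu_0$, the first bound is at most $\alpha+\eta/2$ if $c_*$ is small.

*Step 2: the sparse terms.* For $p<\infty$, take $h=n^{-1/(2\sigma+d)}$ and $\pi=h^{d/2}$. The separation is of order $h^{s+d/(2p)}$. By (6.14), $E_0L^2\le\exp(Cc_*^{4\gamma})$, which is as close to 1 as desired.

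For $p=\infty$, take $h=(\log n/n)^{1/(2\sigma+d)}$ and a single positive bump chosen uniformly at random. The separation is of order $h^s$. By (6.13),

$$E_0L^2\le1+Ch^d\exp(Cc_*^{2\gamma}\log n),$$

which tends to 1 for small $c_*$.

*Step 3: the last term of (1.2) or (1.3).* If $p>\gamma$, take a single bump with $h=\min\{(k/n)^{1/(\sigma+d)},\bar h\}$. If $p\le\gamma$, take $h=\min\{(k/n)^{1/\sigma},\bar h\}$, and use Lemma 5 to choose signs $\zeta_v=\pm1$ with $\rho_p(g_\zeta)\ge ca$.

When this term of the rate is the largest, it is at least $h_{\min}^s$. Then $k\ge1$ and $h\ge h_{\min}$, so Lemma 5 gives the required separation.

In both cases $\sum_i|\beta_i(g)|\le Cc_*^\gamma k$. Couple $P_g$ and $P_0$ maximally in each coordinate. By Markov's inequality, more than $k$ coordinates differ with probability at most $Cc_*^\gamma$. Validity gives $P_g(\mathcal R)\le\alpha+Cc_*^\gamma$.

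This proves the assertion for known $s$, and the whole theorem for $p=\infty$.

*Step 4: unknown smoothness.* Let $p<\infty$. Shrink $[s_1,s_2]$ to a nondegenerate closed interval on which $p-p_*(s)$ does not vanish. Use the priors with

$$h=(\lambda_n/n)^{2/(4\sigma+d)},\quad\pi=1\qquad\text{if }p<p_*,$$

$$h=n^{-1/(2\sigma+d)},\quad\pi=\lambda_nh^{d/2}\qquad\text{if }p>p_* .$$

In either case $\theta\le1$ and $\pi\theta^2h^{-d/2}=\lambda_n$. The separation $h^s\pi^{1/p}$ has the order of (1.2) with $k=0$.

Let $\Lambda=(\log n)^A$ for a large constant $A$. Choose $I$ values of $s$, with $I$ of order $\log n/\log\log n$, whose successive bandwidths decrease by the factor $\Lambda$. The corresponding heights $a$ increase by a factor of at least $\Lambda^{d/(4\gamma)}$.

To obtain one null law for all these priors, we must check the spacing condition of Lemma 4. Put $w=(\log n)^{-2}$. The *shell* of a bump is the part of its support within $wh$ of the boundary. Delete every bump whose support meets a shell belonging to a larger bandwidth. If $\Lambda\ge1/w$, the bumps deleted at any one bandwidth occupy volume at most $CIw=o(1)$. They are thus a vanishing fraction of the bumps at that bandwidth.

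Each design point now lies in at most one shell of a remaining bump. Every other nonzero value $a\varphi_v(X_i)$ lies in $[cw^{R_0}a,a]$. For large $A$, these ranges are separated by factors of at least 2. Hence each $\mathcal Z_i$ satisfies the condition of Lemma 4.

Let $L$ and $L'$ be the average likelihood ratios at bandwidths $h>h'$, with primes marking the quantities at $h'$. Given $g$, the exponent in (6.13) has the form $\sum_{v'}\zeta'_{v'}y_{v'}$, where

$$|y_{v'}|\le Cn(h')^d(aa')^\gamma\le C\theta\theta'(h'/h)^{d/2}\le1 .$$

Each bump of $g$ meets at most $C(h/h')^d$ bumps at bandwidth $h'$. Therefore

$$\sum_{v'}y_{v'}^2\le C\theta^2\theta'^2\sum_v|\zeta_v| .$$

Averaging first over $\zeta'$ and then over $\zeta$ gives

$$E_0LL'\le E\exp\Big(C\pi'\theta^2\theta'^2\sum_v|\zeta_v|\Big)\le\exp\big(Ch^{-d}\pi\pi'\theta^2\theta'^2\big)\le\exp\big(C\lambda_n^2\Lambda^{-d/2}\big)=1+o(1).$$

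By (6.14), $E_0L^2\le(\log n)^{1/2}$ for small $c_*$. The average of the $I$ likelihood ratios therefore has second moment at most

$$1+o(1)+(\log n)^{1/2}/I=1+o(1).$$

By (6.15) and Lemma 5, there is a value $s=s_n$ at which the power is at most $\alpha+o(1)$ against some alternative with separation at least $ch^s\pi^{1/p}$.

Finally, $r_n(s_n)$ is at most a constant times the larger of this separation and the rate with $\lambda_n$ replaced by 1. Steps 1–3 cover the latter at the same $s_n$. Q.E.D.

## REFERENCES

Acharya, J., Sun, Z., and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. arXiv:2104.10740.

Ai, C., Chen, X., and Wu, Z. (2026). Adaptive hypothesis testing for nonparametric quantile IV models with many endogenous regressors. arXiv:2612.48573.

Bierens, H. J., and Ginther, D. K. (2001). Integrated conditional moment testing of quantile regression models. *Empirical Economics* 26.

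Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brudnyi, Yu. A., and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR–Izvestiya* 7.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A., and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *Proceedings of FOCS*.

Chernozhukov, V., Hansen, C., and Jansson, M. (2009). Finite sample inference for quantile regression models. *Journal of Econometrics* 152.

Coudin, E., and Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. *Econometrics Journal* 12.

Donoho, D., and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.

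Dümbgen, L., and Johns, R. B. (2004). Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics* 13.

He, X., and Zhu, L.-X. (2003). A lack-of-fit test for quantile regression. *Journal of the American Statistical Association* 98.

Horowitz, J. L., and Spokoiny, V. G. (2002). An adaptive, rate-optimal test of linearity for median regression models. *Journal of the American Statistical Association* 97.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* 2.

Ingster, Yu. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26.

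Lepski, O. V., and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* 5.

Li, Y., and Neykov, M. (2026). Efficient robust constrained signal detection via Kolmogorov width approximations. arXiv:2605.11238.

Mahloujifar, S., Diochnos, D. I., and Mahmoody, M. (2019). The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. *Proceedings of AAAI*.

Maistre, S., Lavergne, P., and Patilea, V. (2017). Powerful nonparametric checks for quantile regression. *Journal of Statistical Planning and Inference* 180.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.

Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. *Annals of Statistics* 36.

Rousseeuw, P. J., and Hubert, M. (1999). Regression depth. *Journal of the American Statistical Association* 94.

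Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics* 24.

Zhao, P., and Wan, Z. (2024). Robust nonparametric regression under poisoning attack. *Proceedings of AAAI*; arXiv:2305.16771.

Zheng, J. X. (1998). A consistent nonparametric test of parametric regression models under conditional quantile restrictions. *Econometric Theory* 14.
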